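# Exact Confidence Interval Rates for Identifiable Causal Contrasts in Discrete Models, and the Limits of Double Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DML-ID estimator of Jung, Tian, and Bareinboim (2021) is $\sqrt N$-consistent and asymptotically normal for every identifiable causal effect. For a contrast between two interventions, however, its limiting variance can be zero. We determine the best possible rate of inference for every identifiable contrast, assuming finite domains and positivity. At any causal model whose mechanisms are bounded away from zero, the shortest honest confidence interval has length of order $N^{-k/2}$ for an integer $k$. A projected version of DML-ID converges at this rate. We give a graphical formula for the largest value of $k$, which we call the *bridge number*, and for the generic value of $k$ when any given arrows are inactive. Wald intervals that are asymptotically honest at all levels and have optimal order at all such models exist if and only if the bridge number is one. Finally, we construct strictly positive models on $n$ binary variables at which the DML-ID Wald interval has asymptotic coverage $\exp(-2^{\Theta(n)})$, even when all nuisances are known.

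## 1 Introduction

An estimate of a causal effect is usually reported with a confidence interval. For effects identified from a causal graph, the natural route to such an interval is *double machine learning* (DML) (Chernozhukov et al. 2018). Jung, Tian, and Bareinboim (2021), henceforth JTB, opened this route for all identifiable effects. They write the effect as an arithmetic combination of multi-outcome sequential back-door (mSBD) adjustments and debias each adjustment. The resulting estimator, DML-ID, equals the truth plus an asymptotically Gaussian term of order $N^{-1/2}$, plus products of nuisance errors.

Because the adjustments are multiplied, the first-order term of a contrast $P_{\mathbf x}(\mathbf y)-P_{\mathbf x'}(\mathbf y)$ can vanish. This is familiar from products of coefficients in mediation analysis (Sobel 1982). Limits of Wald statistics at such singular points were studied by Dufour, Renault, and Zinde-Walsh (2013) and Drton and Xiao (2016). The Wald test is conservative at the singularity of a single product (Pillai and Meng 2016), but need not be for other polynomials. More recently, Bei and Navjeevan (2026) study confidence intervals near a vanishing gradient, and Tofighi (2026) reports poor Wald coverage for products of three coefficients. In all of this work the function of interest is given explicitly. It does not say which singularities a graph with hidden variables produces.

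For graphs with hidden variables, Evans (2018) determined the tangent space of the discrete model at the uniform distribution. Wei (2026) develops efficient first-order inference in finite-state nested Markov models. Evans (2020) and Zhao (2026) use local geometry to study the different problem in which the graph is unknown. To our knowledge, the optimal rate for a general identifiable contrast at a singular point has not been determined. Two examples show what is at stake.

**Example 1.** Consider $X\to V_1\to V_2\to Y$ with $V_1\leftrightarrow Y$. The influence function of DML-ID for the effect of $X$ never vanishes, so its interval has length of order $N^{-1/2}$. When the variables are in fact independent and uniform, an honest interval of length $O(N^{-1})$ exists, and this order is optimal. Without the bidirected edge, the optimal order is $N^{-3/2}$.

**Example 2.** Suppose treatments may act on an outcome through two groups of mediators, but in fact have no effect. In the models of Thm. 4, covariate adjustment gives an asymptotically valid interval. DML-ID converges faster, yet its interval excludes zero with limiting probability as close to one as we wish.

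JTB ask how estimators based on different expressions for one effect compare. Example 2 shows that the choice can decide whether inference is valid at all. Our contributions, all for finite domains under positivity, are as follows:

1. We express the order to which an identifiable contrast can be flat as a minimum number of $C$-components (Thm. 1).
2. We show that this order gives the exact rate for honest intervals at every model whose mechanisms are bounded away from zero (Thm. 2). A projection raises JTB's error bound to the corresponding power (Coro. 1).
3. We characterize the contrasts for which Wald intervals can be both honest and of optimal order (Thm. 3). We also show that the coverage of the DML-ID interval can be doubly exponentially small (Thm. 4).

All proofs are in Appendix A.

## 2 Preliminaries

**Notations.** $G$ is an acyclic graph with directed and bidirected edges on $n$ variables $\mathbf V$. Each variable has a fixed finite domain with at least two values. $G(\mathbf S)$ is the subgraph on $\mathbf S$, and $Pa(\mathbf S)$ and $An(\mathbf S)$ include $\mathbf S$. A nonempty set is *connected* if it forms a single $C$-component of its subgraph, that is, if bidirected edges within the set connect it. A *sink* of $\mathbf S$ is a member with no child in $\mathbf S$. $\Phi$ is the standard normal distribution function.

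**Structural Causal Models.** An SCM $M$ has one independent hidden confounder per bidirected edge, and a mechanism $P(v_i\mid pa_i,u_i)$ for each variable. A mechanism may ignore some of its arguments. We call $M$ *noisy* if all mechanism probabilities are bounded away from zero. Every SCM is a limit of noisy ones, obtained by mixing its mechanisms with uniform distributions.

As in JTB, we fix $p_{\min}>0$. We let $\mathfrak M$ be the class of SCMs on $G$ with $P(\mathbf v)>p_{\min}$ for all $\mathbf v$. We assume it is nonempty, so it contains the SCM with uniform mechanisms.

**Causal Effect Identification.** The $C$-factor of $\mathbf S$ is $Q[\mathbf S]=\mathbb E_{\mathbf U}\prod_{V_i\in\mathbf S}P(v_i\mid pa_i,U_i)$. It depends only on $Pa(\mathbf S)$ and satisfies $P(\mathbf v)\le Q[\mathbf S]\le1$. We use the following facts (Tian and Pearl 2003):

- **(F1)** If $V_i$ is a sink of $\mathbf S$, then $\sum_{v_i}Q[\mathbf S]=Q[\mathbf S\setminus V_i]$.
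- **(F2)** $Q[\mathbf S]$ is the product of the factors of the $C$-components of $G(\mathbf S)$. Each of these is a product of ratios of factors of initial segments of $\mathbf S$ in topological order.

Let $\mathbf X,\mathbf Y$ be disjoint, let $\mathbf D=An(\mathbf Y)_{G(\mathbf V\setminus\mathbf X)}$, and let $\mathbf D_j$ be the $C$-components of $G(\mathbf D)$. We assume that $P_{\mathbf x}(\mathbf y)$ is identifiable in $G$. Then every $Q[\mathbf D_j]$ is obtained from $P$ by (F1) and (F2) (JTB, Thm. 1).

For a function $h$ of $\mathbf D\cup\mathbf X$, write
$$\Delta[h]=\sum_{\mathbf d\setminus\mathbf y}\{h(\mathbf d,\mathbf x)-h(\mathbf d,\mathbf x')\}.$$
Our target is $\tau(M)=P_{\mathbf x}(\mathbf y)-P_{\mathbf x'}(\mathbf y)=\Delta[Q[\mathbf D]]$. A treatment is *changed* if its values in $\mathbf x$ and $\mathbf x'$ differ. We assume that some changed treatment has a child in $\mathbf D$, since otherwise $\tau\equiv0$.

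**DML-ID.** JTB's algorithm gives $\tau=F(\mu)$, where $\mu$ lists mSBD adjustments and $F$ is an arithmetic combination. Let $\mathcal V$ be the vector of their uncentered influence functions (UIFs), with mean $\mu$ and covariance $\Sigma$. The influence function (IF) of the expression is $\phi=\nabla F(\mu)^\top(\mathcal V-\mu)$.

The $N$ samples are split into halves $b=0,1$. On each half, the UIFs are evaluated with nuisances fitted on the other half. Let $\hat\mu_b$ and $\hat\Sigma_b$ be their sample mean and covariance. The estimator is $T_N=\{F(\hat\mu_0)+F(\hat\mu_1)\}/2$.

**Honest Intervals.** An interval $I$ computed from the samples is *$z$-honest* if $\Pr_M(\tau(M)\notin I)\le2\Phi(-z)$ for all $M\in\mathfrak M$. Unless they are called absolute, constants may depend on $G$, the domains and $p_{\min}$.

## 3 Expressing the Order of a Contrast through C-components

We first expand the contrast around an arbitrary SCM. We then read the degree of the leading term from the graph.

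**Definition 1 (Order).** For a connected $\mathbf H\subseteq\mathbf D$, let $\Theta_{\mathbf H}$ be the space of functions of $Pa(\mathbf H)$ that sum to zero over each sink of $\mathbf H$. A *packing* is a family $\mathcal F$ of disjoint connected subsets of $\mathbf D$. Given $M\in\mathfrak M$, it defines the multilinear form
$$\Lambda_{\mathcal F}(\theta)=\Delta\Big[Q[\mathbf D\setminus\textstyle\bigcup\mathcal F]\prod_{\mathbf H\in\mathcal F}\theta_{\mathbf H}\Big],\qquad\theta_{\mathbf H}\in\Theta_{\mathbf H}.$$
The *order* $k(M)$ is the smallest size of a nonempty packing with $\Lambda_{\mathcal F}\not\equiv0$.

Thm. 1 will show that such a packing always exists.

**Lemma 1 (Expansion around an SCM).** *Let $M,M'\in\mathfrak M$ and $\epsilon=\max_j\|Q'[\mathbf D_j]-Q[\mathbf D_j]\|_\infty$. There are $\theta_{\mathbf H}\in\Theta_{\mathbf H}$ with $\|\theta_{\mathbf H}\|_\infty\le C\epsilon$ and $\tau(M')-\tau(M)=\sum_{\mathcal F\ne\emptyset}\Lambda_{\mathcal F}(\theta)$. Consequently,*
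$$|\tau(M')-\tau(M)|\le C'\epsilon^{k(M)}\le C''\|P'-P\|_\infty^{k(M)}.$$

**Lemma 2 (Realization by SCMs).** *Let $M\in\mathfrak M$ be noisy and $k=k(M)$. There are $\lambda,\epsilon_0>0$, depending on $M$, such that for each $0<\epsilon\le\epsilon_0$ some $M'\in\mathfrak M$ satisfies*
$$\|P'-P\|_\infty\le2^k\epsilon,\qquad|\tau(M')-\tau(M)|\ge\lambda\epsilon^k.$$

The perturbation in Lemma 2 follows the first-order construction of Evans (2018). The recursion in Lemma 1 is related to the parametrization of Evans and Richardson (2019). Here we need exact formulas, to all orders, at a general base point.

Together, the lemmas show that the order of a noisy SCM is determined by $P$. They also show that zero is an IF for $\tau$ in the graphical model at a noisy $M$ exactly when $k(M)\ge2$.

An analyst draws an arrow whenever it cannot be ruled out, so the true SCM may use only a subset $E$ of the arrows. The next definition measures how far $E$ is from producing an effect.

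**Definition 2 (Bridge number).** Let $E$ be a set of directed edges of $G$, and let $\emptyset\ne\mathbf W\subseteq\mathbf D$. Let $G_{\mathbf W}$ be the directed graph on $\mathbf D\cup\mathbf X$ consisting of all arrows of $G$ into $\mathbf W$ and all arrows of $E$ into $\mathbf D\setminus\mathbf W$. We call $\mathbf W$ a *bridge for $E$* if all its members, and at least one changed treatment, are ancestors of $\mathbf Y$ in $G_{\mathbf W}$.

Let $r(E)$ be the minimum number of $C$-components of $G(\mathbf W)$ over these bridges. The *bridge number* is $r=r(\emptyset)$.

Thus a bridge for $\emptyset$ contains a child of a changed treatment, and all its members reach $\mathbf Y$ by directed paths inside it. The set $\mathbf D$ is a bridge for every $E$.

**Theorem 1 (Graphical formula for the order).**

1. *$\max_{M\in\mathfrak M}k(M)=r$, and the SCM with uniform mechanisms attains the maximum.*
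2. *If $M\in\mathfrak M$ uses only arrows in $E$, then $k(M)\ge r(E)$.*
3. *Fix any finitely supported distributions for the confounders. For Lebesgue-almost every choice of mechanisms that uses only arrows in $E$ and gives $M\in\mathfrak M$, we have $k(M)=r(E)$.*

**Demonstration 1 (Thm. 1 for JTB's examples).** In their Example 1, the set $\{Y\}$ is a bridge, so $r=1$. The same holds in their Example 2 when $X_2$ is changed. When only $X_1$ is changed, the only bridge for $\emptyset$ is $\{R,Y\}$, and $r=2$.

**Demonstration 2 (Thm. 1 for chains).** For $X\to V_1\to\cdots\to V_L=Y$ with $L\ge2$, we have $r=L$. Adding all edges $V_i\leftrightarrow V_{i+2}$ gives $r=2$, whatever the length. Our Example 1 is the case $L=3$. There DML-ID uses the expression $\sum_{v_1,v_2}P(v_1|x)P(v_2|v_1)P(y|x,v_1,v_2)$. Perturbing the last factor in one treatment arm changes this expression's contrast to first order, so its IF is nonzero.

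The bridge number is not a path length, and it can be hard to compute.

**Proposition 1 (Complexity).** *Whether $r=1$ can be decided in polynomial time. Computing $r$ is NP-hard.*

## 4 Optimal Confidence Intervals

The order determines how far the $\sqrt N$ rate can be improved. The passage from a modulus of continuity to interval length is classical (Donoho and Liu 1991; Low 1997), and Sec. 3 supplies the modulus.

**Theorem 2 (Exact length of honest intervals).** *Let $2\le z\le\sqrt N$.*

1. *For each noisy $M\in\mathfrak M$ there is $c_M>0$, independent of $z$ and $N$, such that every $z$-honest interval satisfies*
$$\Pr\nolimits_M\big(|I|\ge c_M(z/\sqrt N)^{k(M)}\big)\ge1/2.$$
2. *There is a single $z$-honest interval such that, for every $M\in\mathfrak M$,*
$$\Pr\nolimits_M\big(|I|\le C(z/\sqrt N)^{k(M)}\big)\ge1-2\Phi(-z).$$

In particular, $N^{-r/2}$ is the fastest rate available at any noisy SCM. The same gain applies to the nuisance errors in JTB's bound.

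**Corollary 1 (Projected DML-ID).** *Assume the conditions for debiasedness in JTB's Thm. 3, and let $R_N$ be its sum of products of nuisance errors. Let $\hat Q[\mathbf D_j]$ be the DML-ID estimates of the factors. Choose $\hat M\in\mathfrak M$ to minimize $\max_j\|Q_{\hat M}[\mathbf D_j]-\hat Q[\mathbf D_j]\|_\infty$ to within $N^{-1/2}$. Then, at every $M\in\mathfrak M$,*
$$\tau(\hat M)-\tau(M)=O_P\big((N^{-1/2}+R_N)^{k(M)}\big).$$

Neither procedure needs to know $k(M)$. We make no claim about their running time.

## 5 Wald Intervals

JTB do not state a confidence interval. We study the one normally attached to a DML estimator, which uses the sample variance of the estimated IF.

**Definition 3 (DML-ID interval).** The *DML-ID interval* is $T_N\pm zs_N$, where
$$s_N^2=\frac1{2N}\sum_{b=0,1}\nabla F(\hat\mu_b)^\top\hat\Sigma_b\nabla F(\hat\mu_b).$$
The nuisances are either *exact*, or *empirical*, meaning computed from the cell frequencies of the other half.

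The length of a Wald interval is linear in $z$, whereas the optimal length in Thm. 2 grows as $z^k$. This leads to a dichotomy.

**Theorem 3 (Dichotomy for Wald intervals).**

1. *Let $r=1$. With exact or empirical nuisances, $(T_N-\tau)/s_N$ converges to the standard normal law uniformly over $\mathfrak M$, and $s_N=O_P(N^{-1/2})$. This order is optimal at every noisy SCM.*
2. *Let $r\ge2$. Let $(\tilde T_N,\tilde s_N)$ be any statistics such that, for every $z>0$,*
$$\limsup_N\sup_{M\in\mathfrak M}\Pr\nolimits_M(|\tilde T_N-\tau|>z\tilde s_N)\le2\Phi(-z).$$
*Then $N^{k(M)/2}\tilde s_N$ is not bounded in probability at any noisy $M$ with $k(M)\ge2$. Such an $M$ exists.*

When $r\ge2$, a Wald interval must therefore give up honesty at some level or give up the optimal order. The DML-ID interval can fail much more severely, at one fixed distribution and one fixed level.

**Theorem 4 (Coverage of the DML-ID interval).**

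1. *There is an absolute constant $c>0$ with the following property. For each $L\ge1$ there are a graph on $4L+1$ binary variables, an identifiable contrast in $L$ treatments with $r=2$, and an SCM with $\tau=0$. Every observed conditional probability of a variable given its predecessors lies in $[0.1,0.9]$. With exact or empirical nuisances,*
$$\limsup_{N\to\infty}\Pr(|T_N-\tau|\le zs_N)\le2\exp\{-c(4/3)^L\}\quad\text{for all }0<z\le c(4/3)^{L/2}.$$
2. *Fix $z>0$. With exact nuisances, for every identifiable contrast on $n$ binary variables and every strictly positive SCM, the lower limit of the coverage is at least $\exp\{-O(n2^n)\}$.*

With exact nuisances, the worst limiting coverage on $n$ binary variables is thus $\exp(-2^{\Theta(n)})$. Even an exponentially large critical value need not repair it. This is consistent with JTB's Thm. 3, whose normal limit has variance zero for this contrast.

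## 6 Conclusion

For discrete, positive models, the bridge number tells how far the first-order theory of DML-ID extends. When it equals one, the usual interval is uniformly valid, and its rate cannot be improved at any noisy SCM. Otherwise the best rate over noisy SCMs is $N^{-r/2}$, and no Wald procedure that is honest at all levels attains it.

Our lower bound on length does not cover SCMs that are not noisy, where inequality constraints may be active. That case and continuous variables remain open.

# A Proofs

## Proof for Lemma 1

Let $\mathcal R$ be the smallest family of sets that contains $\mathbf D$ and is closed under deleting a sink and passing to a $C$-component. By (F1) and (F2), each $Q[\mathbf S]$ with $\mathbf S\in\mathcal R$ is computed from the $Q[\mathbf D_j]$ by a fixed sequence of sums, products and quotients. In both SCMs, all denominators lie in $[p_{\min},1]$. Hence
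$$\|Q'[\mathbf S]-Q[\mathbf S]\|_\infty\le C\epsilon\qquad(\mathbf S\in\mathcal R).$$
The same reasoning, with identifiability, gives $\epsilon\le C\|P'-P\|_\infty$.

For $\mathbf S\subseteq\mathbf D$, put
$$Z_{\mathbf S}=\sum_{\mathcal F}Q[\mathbf S\setminus\textstyle\bigcup\mathcal F]\prod_{\mathbf H\in\mathcal F}\theta_{\mathbf H},$$
where $\mathcal F$ ranges over packings inside $\mathbf S$, including the empty one. Set $\theta_{\mathbf H}=0$ for $\mathbf H\notin\mathcal R$. For connected $\mathbf H\in\mathcal R$, define $\theta_{\mathbf H}$ recursively by the equation $Z_{\mathbf H}=Q'[\mathbf H]$. This is possible because the packing $\{\mathbf H\}$ contributes $\theta_{\mathbf H}$, and all other packings involve smaller sets.

The empty packing contributes $Q[\mathbf H]$. By induction, $\theta_{\mathbf H}$ therefore depends only on $Pa(\mathbf H)$ and has norm at most $C\epsilon$.

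We now show, by induction on the size of $\mathbf S\in\mathcal R$, that $Z_{\mathbf S}=Q'[\mathbf S]$, and that $\theta_{\mathbf S}\in\Theta_{\mathbf S}$ when $\mathbf S$ is connected. The empty set is trivial.

*Disconnected $\mathbf S$.* A packing inside $\mathbf S$ consists of one packing inside each $C$-component. By (F2), the factor of the uncovered set also splits across these components. So $Z_{\mathbf S}$ is the product of the $Z$'s of the components, which equals $Q'[\mathbf S]$ by induction and (F2).

*Connected $\mathbf S$.* The identity $Z_{\mathbf S}=Q'[\mathbf S]$ holds by definition. Sum it over a sink $V_i$ of $\mathbf S$. In each term of $Z_{\mathbf S}$, only the factor whose set contains $V_i$ depends on $v_i$. Terms with $V_i\in\mathbf H\subsetneq\mathbf S$ vanish by induction. Terms in which $V_i$ is uncovered sum to $Z_{\mathbf S\setminus V_i}$ by (F1). Thus
$$\sum_{v_i}\theta_{\mathbf S}+Z_{\mathbf S\setminus V_i}=Q'[\mathbf S\setminus V_i].$$
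Since $\mathbf S\setminus V_i\in\mathcal R$, induction gives $\sum_{v_i}\theta_{\mathbf S}=0$.

Applying $\Delta$ to $Z_{\mathbf D}=Q'[\mathbf D]$ gives the expansion. Its terms with $|\mathcal F|<k(M)$ vanish. The remaining terms are $O(\epsilon^{k(M)})$, as $\epsilon\le1$. □

## Proof for Lemma 2

Call $\theta_{\mathbf H}$ *elementary* if it equals $\prod_{V_i\in\mathbf H}g_i(v_i,pa_i)$ with $\sum_{v_i}g_i=0$ for every $i$. Elementary functions belong to $\Theta_{\mathbf H}$.

**Step 1: Elementary functions span $\Theta_{\mathbf H}$.** Identify each domain with a cyclic group. Over $\mathbb C$, the space $\Theta_{\mathbf H}$ is spanned by the products of characters $\prod_{V_j\in Pa(\mathbf H)}\chi_j(v_j)$ in which $\chi_j$ is nontrivial at every sink. Distribute such a product among the $g_i$ as follows:

- If $V_j\in\mathbf H$ and $\chi_j$ is nontrivial, put $\chi_j$ in $g_j$.
- If $V_j\notin\mathbf H$, put $\chi_j$ in the factor of a child in $\mathbf H$.
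- If $V_j\in\mathbf H$ and $\chi_j$ is trivial, then $V_j$ has a child in $\mathbf H$. Put a nontrivial character of $v_j$ in $g_j$, and its conjugate in that child's factor.

Each $g_i$ is then a nontrivial character of $v_i$ times a function of its parents, so it sums to zero. Splitting each $g_i$ into real and imaginary parts proves the claim over $\mathbb R$.

By multilinearity, there are a packing $\mathcal F=\{\mathbf H_1,\dots,\mathbf H_k\}$ and elementary $\theta_1,\dots,\theta_k$ with $\lambda\equiv|\Lambda_{\mathcal F}(\theta)|>0$. After rescaling, we may assume that every $|g_i|$ is at most the infimum of the mechanism probabilities of $M$.

**Step 2: The perturbed SCM.** Choose a bidirected spanning tree of each $\mathbf H_j$. Append an independent fair sign $\xi_e$ to the confounder of each tree edge $e$. Let $\xi_i$ be the product of the signs at $V_i$, with the empty product equal to one.

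Given $t\in[-1,1]^k$, set $a_i=t_j$ for one vertex of $\mathbf H_j$, and $a_i=1$ for its other vertices. Replace the mechanism of each covered vertex by
$$P(v_i\mid pa_i,u_i)+a_i\xi_ig_i(v_i,pa_i).$$
This is nonnegative and sums to one, so it defines an SCM $M^t$ on $G$.

For a set $\mathbf I$ of covered vertices, $\mathbb E\prod_{V_i\in\mathbf I}\xi_i$ is one if every tree edge has both or neither of its ends in $\mathbf I$, and is zero otherwise. The first case occurs exactly when $\mathbf I$ is a union of some of the $\mathbf H_j$. Expanding the product of mechanisms gives, for $\mathbf S\supseteq\bigcup\mathcal F$,
$$Q^t[\mathbf S]=\sum_{J\subseteq\{1,\dots,k\}}Q\Big[\mathbf S\setminus\bigcup_{j\in J}\mathbf H_j\Big]\prod_{j\in J}t_j\theta_j.\tag{A.1}$$

**Step 3: The two bounds.** Take $t=\epsilon\sigma$ with $\sigma\in\{\pm1\}^k$. Eq. (A.1) for $\mathbf S=\mathbf V$ gives $\|P^t-P\|_\infty\le2^k\epsilon$. Hence $M^t\in\mathfrak M$ for small $\epsilon$. Eq. (A.1) for $\mathbf S=\mathbf D$ gives
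$$2^{-k}\sum_\sigma\sigma_1\cdots\sigma_k\{\tau(M^{\epsilon\sigma})-\tau(M)\}=\epsilon^k\Lambda_{\mathcal F}(\theta).$$
So some $\sigma$ changes $\tau$ by at least $\lambda\epsilon^k$. □

## Proof for Theorem 1

**Lemma A.1 (A positive coefficient).** *Let $\mathbf T\subseteq\mathbf D$, and let $G'$ be a directed subgraph of $G$. Suppose that every member of $\mathbf T\setminus\mathbf Y$, and some changed treatment $X_0$, has a $G'$-child in $\mathbf T$. Then there are functions $g_i$ of $V_i\in\mathbf T$ and its $G'$-parents, with $|g_i|\le1$ and $\sum_{v_i}g_i=0$, such that every $M\in\mathfrak M$ satisfies*
$$\Delta\Big[Q[\mathbf D\setminus\mathbf T]\prod_{V_i\in\mathbf T}g_i\Big]\ge4^{-n}p_{\min}.$$

*Proof.* Fix values $v_i^*$ that agree with $\mathbf y$. Let $\psi_i(v_i)=I(v_i=v_i^*)-1/m_i$, where $m_i$ is the size of the domain. Start with $g_i=\psi_i$. For each $V_j\in\mathbf T\setminus\mathbf Y$, multiply the factor of one of its $G'$-children in $\mathbf T$ by $\psi_j$. Multiply the factor of one $G'$-child of $X_0$ in $\mathbf T$ by $I(X_0=x_0)$, where $x_0$ is its value in $\mathbf x$.

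At $\mathbf Y=\mathbf y$, the product of the $g_i$ is
$$I(X_0=x_0)\prod_{V_i\in\mathbf T\setminus\mathbf Y}\psi_i(v_i)^2\prod_{V_i\in\mathbf T\cap\mathbf Y}\psi_i(v_i^*).$$
It vanishes under $\mathbf x'$. Under $\mathbf x$ it is nonnegative, and it is at least $4^{-n}$ at $\mathbf v^*$. Finally, $Q[\mathbf D\setminus\mathbf T]\ge p_{\min}$. □

**Second statement.** Let $\mathcal F$ be a nonempty packing with union $\mathbf W$. Let $\mathbf T$ be the set of ancestors of $\mathbf Y$ in $G_{\mathbf W}$ that lie in $\mathbf D$. Since $M$ uses only arrows in $E$, each of its factors depends only on its set and that set's $E$-parents. Also, (F1) holds for sinks with respect to $E$.

In $\Lambda_{\mathcal F}$, sum out $\mathbf D\setminus\mathbf T$ in reverse topological order, stopping at the first member of $\mathbf W$ if there is one. When $V_i$ is reached, all its $G_{\mathbf W}$-children have been removed, and none of them was in $\mathbf W$. So $V_i$ has no $G$-child in $\mathbf W$ and no $E$-child among the remaining vertices. There are two cases:

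- If $V_i\notin\mathbf W$, it occurs only in the $Q$ factor, and (F1) removes it.
- If $V_i\in\mathbf H\in\mathcal F$, it is a sink of $\mathbf H$ and occurs only in $\theta_{\mathbf H}$. The sum is then zero.

Hence $\Lambda_{\mathcal F}\not\equiv0$ forces $\mathbf W\subseteq\mathbf T$. In that case, the remaining expression depends only on $\mathbf T$ and its $G_{\mathbf W}$-parents. Its values at $\mathbf x$ and $\mathbf x'$ agree unless one of those parents is a changed treatment. Therefore $\mathbf W$ is a bridge for $E$. The graph $G(\mathbf W)$ has at most $|\mathcal F|$ $C$-components, so $|\mathcal F|\ge r(E)$.

**First statement.** Let $\mathbf W$ be an optimal bridge for $\emptyset$, and let $\mathcal F$ consist of its $C$-components. Apply Lemma A.1 with $\mathbf T=\mathbf W$ and $G'=G_{\mathbf W}$, and group the $g_i$ by component. This shows that $\Lambda_{\mathcal F}\not\equiv0$ for every $M$, so $k(M)\le r$. The uniform SCM uses no arrows, so the second statement gives equality there.

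**Third statement.** Let $\mathbf W$ be an optimal bridge for $E$, with $C$-components $\mathcal F$, and define $\mathbf T\supseteq\mathbf W$ as in the second statement. Take $g_i$ from Lemma A.1 for $\mathbf T$ and $G'=G_{\mathbf W}$, and put $\theta_{\mathbf H}=\prod_{V_i\in\mathbf H}g_i$.

The number $\Lambda_{\mathcal F}(\theta)$ is a polynomial in the mechanism probabilities. It suffices to show that this polynomial is not identically zero. Give each $V_i\in\mathbf T\setminus\mathbf W$ the mechanism $1/m_i+t_ig_i$ with small $t_i$, and make all other mechanisms uniform. These mechanisms use only arrows in $E$. The coefficient of $\prod_it_i$ in $\Lambda_{\mathcal F}(\theta)$ is the quantity in Lemma A.1 for the uniform SCM, which is positive. □

## Proof for Proposition 1

Start with the family $\{\mathbf D\}$. Repeatedly replace a member $\mathbf S$ by the $C$-components of the subgraph on $An(\mathbf Y\cap\mathbf S)_{G(\mathbf S)}$. Each change deletes a vertex or splits a set, so the process stops after $O(n)$ changes.

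Every connected bridge for $\emptyset$ stays inside some member. Every final member is connected, and all its vertices reach $\mathbf Y$ inside it. So $r=1$ exactly when a final member contains a child of a changed treatment.

For hardness, take a Set Cover instance with elements $1,\dots,m$. Layer $i$ has a vertex $(i,S)$ for each set $S$ containing $i$. Add all arrows from $X$ to layer 1, from each layer to the next, and from layer $m$ to $Y$. Join any two vertices with the same $S$ by a bidirected edge. The effect is identified as $P(y|x)$.

A bridge contains $Y$ and meets every layer. It has one $C$-component for $Y$ and one for each set it uses. Conversely, $Y$ together with any one vertex per layer is a bridge. Thus $r-1$ is the size of a minimum cover. □

## Proof for Theorem 2 and Corollary 1

**Lower bound.** Write $k=k(M)$, and apply Lemma 2 with $\epsilon=c_1z/\sqrt N$. Choose $c_1\le\epsilon_0$ small enough that
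$$N\chi^2\le z^2/20,\qquad\text{where }\chi^2=\sum_{\mathbf v}(P-P')^2/P'.$$
This choice does not depend on $z$ or $N$, because $P'>p_{\min}$.

Suppose that $\Pr_M(|I|<\lambda\epsilon^k)>1/2$. Since $2\Phi(-2)<0.05$, the event $\mathcal E=\{\tau(M)\in I,\ |I|<\lambda\epsilon^k\}$ has $\Pr_M(\mathcal E)>0.45$. By the Cauchy–Schwarz inequality, and because $z\ge2$,
$$\Pr\nolimits_{M'}(\mathcal E)\ge\frac{\Pr_M(\mathcal E)^2}{(1+\chi^2)^N}\ge0.2e^{-z^2/20}>e^{-z^2/2}\ge2\Phi(-z).$$
On $\mathcal E$ the interval misses $\tau(M')$, which contradicts honesty. So we may take $c_M=\lambda c_1^k$.

**Upper bound.** Let $m$ be the number of cells and $\hat P$ the empirical distribution. Put $\alpha=2\Phi(-z)$ and $\delta=\sqrt{\log(2m/\alpha)/(2N)}$, so that $\delta\le Cz/\sqrt N$. Let $I$ be the convex hull of
$$\{\tau(M'):M'\in\mathfrak M,\ \|P'-\hat P\|_\infty\le\delta\}.$$
By Hoeffding's inequality, $\|\hat P-P\|_\infty\le\delta$ with probability at least $1-\alpha$. On that event, $I$ contains $\tau(M)$, and every $M'$ above satisfies $\|P'-P\|_\infty\le2\delta$. Lemma 1 gives the bound on $|I|$.

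**Corollary.** Each $Q[\mathbf D_j]$ is a smooth function of mSBD adjustments. JTB's error bound for these adjustments (their Lemma A.15) gives
$$e_N\equiv\max_j\|\hat Q[\mathbf D_j]-Q[\mathbf D_j]\|_\infty=O_P(N^{-1/2}+R_N).$$
The factors of $\hat M$ are within $2e_N+N^{-1/2}$ of those of $M$. Now apply Lemma 1. □

## Proof for Theorem 3

With either choice of nuisances, uniformly over $\mathfrak M$,
$$\hat\mu_b=\mathbb E_b[\mathcal V]+O_P(N^{-1}),\qquad\hat\Sigma_b=\Sigma+o_P(1),\tag{A.2}$$
where $\mathbb E_b$ averages over half $b$. For exact nuisances this is immediate. Empirical nuisances have error $O_P(N^{-1/2})$ by positivity. Given the other half, the mean of the resulting error in $\mathcal V$ is a sum of products of two such errors (JTB, Lemma A.11), and its variance is $O_P(N^{-1})$. This proves (A.2).

**First statement.** The UIFs are uniformly bounded, and the denominators of $F$ at $\mu$ are at least $p_{\min}$. So Taylor expansion gives, uniformly,
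$$\sqrt N(T_N-\tau)=N^{-1/2}\sum_{i=1}^N\phi(\mathbf V_{(i)})+o_P(1),\qquad Ns_N^2=\mathbb E\phi^2+o_P(1).$$
By the Berry–Esseen theorem, it remains to bound $\mathbb E\phi^2$ away from zero.

Let $\mathbf W$ be a connected bridge for $\emptyset$, and let $\theta=\prod_{V_i\in\mathbf W}g_i$ come from Lemma A.1. If $M$ is noisy, Eq. (A.1) gives, after rescaling $t$, a path in $\mathfrak M$ with
$$P^t=P+t\theta Q[\mathbf V\setminus\mathbf W],\qquad\tau^t=\tau+t\Lambda_{\{\mathbf W\}}(\theta).$$
The function $\phi$ is the IF of an expression that equals $\tau$ on $\mathfrak M$ (JTB, Thms. 1 and 2). Differentiating along the path therefore gives
$$\sum_{\mathbf v}\phi\,\theta\,Q[\mathbf V\setminus\mathbf W]=\Lambda_{\{\mathbf W\}}(\theta)\ge4^{-n}p_{\min}.$$
Since $|\theta Q|\le1$, we obtain $\mathbb E|\phi|\ge4^{-n}p_{\min}^2$. The IF is continuous in $P$, so this bound extends from noisy SCMs to all of $\mathfrak M$. Optimality of the order follows from Thm. 2 with $k=1$.

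**Second statement.** Fix $z\ge2$. For all large $N$, the interval $\tilde T_N\pm(z+1)\tilde s_N$ is $z$-honest. By Thm. 2, with probability at least $1/2$,
$$N^{k(M)/2}\tilde s_N\ge\frac{c_Mz^{k(M)}}{2(z+1)}.$$
The right side is unbounded in $z$ when $k(M)\ge2$. By Thm. 1, the uniform SCM has order $r\ge2$. □

## Proof for Theorem 4

**Lemma A.2 (Limit of the Wald statistic).** *Suppose that the true and estimated UIF vectors lie in an affine space through $\mu$. Suppose that, on this space, the Taylor series of $F(\mu+h)-\tau$ begins with a homogeneous polynomial $f$ of degree $d\ge1$. Let $\zeta_0,\zeta_1$ be independent $\mathrm{Normal}(0,\Sigma)$ vectors, and put*
$$\Xi=\sum_bf(\zeta_b),\qquad\Gamma=\sum_b\nabla f(\zeta_b)^\top\Sigma\nabla f(\zeta_b).$$
*If $\Gamma>0$ almost surely, then $(T_N-\tau)/s_N$ converges in law to $\Xi/\sqrt\Gamma$.*

*Proof.* Let $N'=N/2$. By (A.2), the vectors $\sqrt{N'}(\hat\mu_b-\mu)$ converge jointly to $(\zeta_0,\zeta_1)$. Only derivatives along the affine space enter $s_N$. Expanding $F$ and its gradient shows that $(N'^{d/2}(T_N-\tau),\,N'^{d}s_N^2)$ converges in law to $(\Xi/2,\Gamma/4)$. □

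We prove the first statement in four steps.

**Step 1: The model.** The variables are $C_j,X_j,A_j,B_j\in\{\pm1\}$ for $j\le L$, and $Y\in\{0,1\}$. The edges, for all applicable $i$ and $j$, are
$$C_j\to X_j,\quad X_i\to A_j\to Y,\quad X_i\to B_j\to Y,$$
$$A_j\leftrightarrow C_j\leftrightarrow B_j,\quad A_j\leftrightarrow A_{j+1},\quad B_j\leftrightarrow B_{j+1}.$$
The contrast compares $P(Y=1)$ under $\mathbf x_+=(1,\dots,1)$ and $\mathbf x_-=-\mathbf x_+$. Here $\mathbf D=\mathbf A\cup\mathbf B\cup\{Y\}$. The set $\{A_1,Y\}$ is a bridge, $\{Y\}$ is not, and $Y$ has no bidirected edge. So $r=2$.

The SCM is as follows:

- $A_j$ and $B_j$ equal the confounders of their edges to $C_j$, which are independent fair signs.
- $C_j=A_jB_j$ with probability $0.9$, and $X_j=-C_j$ with probability $0.9$, all independently.
- $P(Y=1\mid\mathbf a,\mathbf b)=q(\mathbf a,\mathbf b)\equiv\frac14+\frac12I(\mathbf a=\mathbf b)$.

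Then $\tau=0$. In the order $\mathbf C,\mathbf X,\mathbf A,\mathbf B,Y$, all observed conditional probabilities lie in $[0.1,0.9]$.

**Step 2: The estimator.** The $C$-components of $G(\mathbf D)$ are $\mathbf A$, $\mathbf B$ and $\{Y\}$. The first two are ancestral sets in the $C$-component $\mathbf C\cup\mathbf A\cup\mathbf B$ of $G$. JTB's algorithm therefore returns
$$P_{\mathbf x}(Y=1)=\sum_{\mathbf a,\mathbf b}\Big\{\sum_{\mathbf c}P(\mathbf a|\mathbf x,\mathbf c)P(\mathbf c)\Big\}\Big\{\sum_{\mathbf c}P(\mathbf b|\mathbf x,\mathbf c)P(\mathbf c)\Big\}P(Y=1|\mathbf a,\mathbf b).$$

Let $K=2^L$, and let $\omega_s=I(\mathbf X=\mathbf x_s)/P(\mathbf x_s|\mathbf C)$ for $s=\pm1$. Each of $\mathbf A$ and $\mathbf B$ is uniform given $(\mathbf C,\mathbf X)$, and $(\mathbf A,\mathbf B)$ is uniform marginally. So the UIFs of the three adjustments (JTB, Lemma 3) reduce to
$$\tfrac1K+\omega_s\{I(\mathbf A=\mathbf a)-\tfrac1K\},\qquad\tfrac1K+\omega_s\{I(\mathbf B=\mathbf b)-\tfrac1K\},$$
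$$q(\mathbf a,\mathbf b)+K^2I(\mathbf A=\mathbf a,\mathbf B=\mathbf b)\{Y-q(\mathbf a,\mathbf b)\}.$$
The first sums to one over $\mathbf a$, and the second sums to one over $\mathbf b$. This remains true with empirical nuisances, because the fitted regressions sum to one. We apply Lemma A.2 on the affine space defined by these sums.

For $J\subseteq\{1,\dots,L\}$, let $\chi_J(\mathbf a)=\prod_{j\in J}a_j$. On this affine space, write the three arguments of $F$ as
$$\frac1K\sum_J\alpha_{s,J}\chi_J(\mathbf a),\qquad\frac1K\sum_J\beta_{s,J}\chi_J(\mathbf b),\qquad q+\sum_{J,J'}\gamma_{J,J'}\chi_J(\mathbf a)\chi_{J'}(\mathbf b),$$
with $\alpha_{s,\emptyset}=\beta_{s,\emptyset}=1$. All other coordinates are zero at the truth. Orthogonality of the characters gives
$$F=\sum_{s=\pm1}s\Big\{\frac1{2K}\sum_J\alpha_{s,J}\beta_{s,J}+\sum_{J,J'}\gamma_{J,J'}\alpha_{s,J}\beta_{s,J'}\Big\}.$$
The constant and linear terms cancel between the two arms. The quadratic part is
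$$f=\sum_{J\ne\emptyset}\sum_{s=\pm1}s\Big\{\frac{\alpha_{s,J}\beta_{s,J}}{2K}+\gamma_{J,\emptyset}\alpha_{s,J}+\gamma_{\emptyset,J}\beta_{s,J}\Big\}.\tag{A.3}$$

**Step 3: The covariance.** The IFs of $\alpha_{s,J}$, $\beta_{s,J}$ and $\gamma_{J,J'}$ are, respectively,
$$\omega_s\chi_J(\mathbf A),\qquad\omega_s\chi_J(\mathbf B),\qquad\chi_J(\mathbf A)\chi_{J'}(\mathbf B)(Y-q).$$
We have $1/P(X_j=s\mid C_j)=\frac{50}9(1+0.8sC_j)$ and $\mathbb E[C_j\mid\mathbf A,\mathbf B]=0.8A_jB_j$. With $\nu=(50/9)^L$ and $\rho=0.64$, it follows that
$$\mathbb E[\omega_s^2\mid\mathbf A,\mathbf B]=\nu\prod_j(1+s\rho A_jB_j).$$
Hence $\alpha_{s,J}$ and $\beta_{s,J}$ have variance $\nu$ and correlation $(s\rho)^{|J|}$. Each $\gamma$ has variance $q(1-q)=3/16$. All other covariances vanish, by orthogonality of the characters, by $\omega_+\omega_-=0$, and because $Y-q$ has conditional mean zero.

The six Gaussian coordinates attached to each $J\ne\emptyset$ in (A.3) thus form independent, nondegenerate blocks. Scale each coordinate to unit variance. Then $f=\frac\nu{2K}\sum_{J\ne\emptyset}f_J$, where
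$$f_J=\sum_{s=\pm1}s\{\tilde\alpha_s\tilde\beta_s+\eta(\tilde\gamma\tilde\alpha_s+\tilde\gamma'\tilde\beta_s)\},\qquad\eta=\frac{\sqrt3K}{2\sqrt\nu}\le1,$$
and $\mathbb Ef_J=\rho^{|J|}-(-\rho)^{|J|}$. The factor $\nu/(2K)$ cancels from $\Xi/\sqrt\Gamma$, so we drop it. Nondegeneracy gives $\Gamma>0$ almost surely.

**Step 4: Concentration.** Each of $\Xi$ and $\Gamma$ is now a sum of $2(K-1)$ independent quadratic forms in six unit-variance Gaussians, with coefficients bounded by an absolute constant. These summands have uniformly bounded sub-exponential norms. By Bernstein's inequality (Vershynin 2018, Thm. 2.8.1), a deviation of $u$ from the mean in a given direction has probability at most $\exp\{-c_0\min(u^2/K,u)\}$, with $c_0$ absolute.

The mean of $\Xi$ is $m=2\{(1+\rho)^L-(1-\rho)^L\}$. It satisfies $1.64^L\le m\le2K$, and so
$$m^2/K\ge(1.64^2/2)^L\ge(4/3)^L.$$
The mean of $\Gamma$ is $O(K)$. Thus there are absolute constants $c_1,C_1>0$ with
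$$\Pr(\Xi\le m/2)\le e^{-c_1(4/3)^L},\qquad\Pr(\Gamma\ge C_1K)\le e^{-c_1K}.$$
Outside these two events, $\Xi/\sqrt\Gamma>(4/3)^{L/2}/(2\sqrt{C_1})$. Lemma A.2 and the portmanteau theorem give the first statement, with $c=\min\{c_1,1/(2\sqrt{C_1})\}$.

For the comparison in Example 2, note that $\mathbf C$ is a back-door set in this graph. The IF of the adjustment contrast contains the orthogonal term $(\omega_+-\omega_-)\{Y-\mathbb E[Y|\mathbf X,\mathbf C]\}$, which has positive variance. Its Wald interval is therefore asymptotically exact at this SCM.

**Second statement.** We use the bound from Euler's identity due to Dufour, Renault, and Zinde-Walsh (2013). With exact nuisances, the UIFs lie in $\mu+\operatorname{range}(\Sigma)$, which has dimension less than $2^n$. If $F$ is locally constant on this space, then $T_N=\tau$ with probability tending to one.

Otherwise, choose coordinates in which $\Sigma$ is the identity. The gradient of $f$ is nonzero almost surely, so Lemma A.2 applies. The identity $d\,f(h)=h^\top\nabla f(h)$ and the Cauchy–Schwarz inequality give
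$$\Xi^2/\Gamma\le\|\zeta_0\|^2+\|\zeta_1\|^2.$$
The right side is a chi-square variable with at most $2^{n+1}$ degrees of freedom. It is less than $z^2$ whenever every coordinate has absolute value below $z2^{-(n+1)/2}$. That event has probability at least $\exp\{-O(n2^n)\}$. □
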